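# A short convergence proof for the modified Levenberg-Marquardt method with a nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou [12] combined Fan's modified Levenberg-Marquardt method with a nonmonotone second order line search and obtained two theorems. If $F$ and its Jacobian $J$ are Lipschitz continuous on a neighbourhood of a suitable level set, the method terminates or satisfies $\liminf\|J(x_k)^TF(x_k)\|=0$. If the iterates tend to a solution near which $J$ is Lipschitz continuous and a local error bound holds, then unit steps are eventually taken and the convergence is cubic. We give short, self-contained proofs of both theorems under these same hypotheses. A single estimate, applied twice, yields both the unit step and the cubic rate. No singular value decomposition, matrix perturbation theory or information on the rank of $J$ is needed.

**Keywords.** Levenberg-Marquardt method, local error bound, nonmonotone line search, cubic convergence.

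**AMS subject classification.** 65H10, 65K05, 90C30.

## 1 Introduction

We are concerned with solving

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is of class $C^1$ and has a nonempty zero set $X$. Vectors carry the Euclidean norm and matrices the induced norm. The Jacobian of $F$ is $J$, and at an iterate $x_k$ we write $F_k=F(x_k)$ and $J_k=J(x_k)$.

Yamashita and Fukushima [11] and Fan and Yuan [6] showed that quadratic convergence of the Levenberg-Marquardt (LM) method survives when nonsingularity of the Jacobian is weakened to a local error bound; see [9] for a survey. Fan's modified LM (MLM) method [3] follows each LM step by a second step with the same matrix, which raises the order to three. Fan used a trust region for globalization. Zhou [12] replaced it by a curvilinear version of the nonmonotone line search of Li and Fukushima [10]. Accelerated and multistep variants appear in [2, 4, 5]. Zhou's algorithm reads as follows.

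**Algorithm 1.1** (MLM method with line search [12]).

> **Step 1.** Fix $x_0\in R^n$, constants $\mu,\sigma_1,\sigma_2,\sigma_3>0$ and $r,\rho\in(0,1)$, and numbers $\epsilon_k>0$ with $\sum_{k\ge 0}\epsilon_k\le\epsilon<\infty$. Put $k=0$.
>
> **Step 2.** Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu\|F_k\|$, $B_k=J_k^TJ_k+\lambda_kI$ and
> $$d_k=-B_k^{-1}J_k^TF_k,\qquad y_k=x_k+d_k,\qquad \hat d_k=-B_k^{-1}J_k^TF(y_k). \tag{1.2}$$
>
> **Step 3.** Put $\alpha_k=1$ and skip Step 4 if
> $$\|F(x_k+d_k+\hat d_k)\|\le\rho\|F_k\|. \tag{1.3}$$
>
> **Step 4.** With $Q_k=\sigma_1\|d_k\|^2+\sigma_2\|\hat d_k\|^2+\sigma_3\|F_k\|^2$, let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ for which
> $$\psi_k(\alpha):=\|F(x_k+\alpha d_k+\alpha^2\hat d_k)\|^2-\|F_k\|^2+\alpha^2Q_k\le\epsilon_k\|F_k\|^2. \tag{1.4}$$
>
> **Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k+\alpha_k^2\hat d_k$, increase $k$ by one and return to Step 2.

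**Remark.** Unless the algorithm stops, $F_k\ne0$. Hence $B_k$ is positive definite, and Step 4 ends because $\psi_k$ is continuous and $\psi_k(0)=0$.

Our aim is to simplify the analysis of this algorithm, chiefly its local part. In [12] the singular value decomposition of $J_k$ is split into a large and a small block. Perturbation bounds and a pseudoinverse then lead, in three lemmas, to the acceptance of the unit step. For the cubic rate itself, [12] refers to the further singular value analysis in [3].

We replace all of this by two observations. First, the error bound forces $\|F(z)\|=O(\|J_k^TF(z)\|)$ for $z$ within $O(\|F_k\|)$ of $x_k$, however singular $J_k$ may be. Second, a step $p=-B_k^{-1}J_k^TF(z)$ satisfies $J_k^T(F(z)+J_kp)=-\lambda_kp$. Together with a bound on $p$, these show that each such step multiplies the residual norm by $O(\|F_k\|)$. Two steps therefore give order three.

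The ingredients have precedents. It is known that an error bound in terms of $\|F(z)\|$ implies one in terms of $\|J(z)^TF(z)\|$; compare Fischer [8]. The closest argument we know is that of Behling, Gonçalves and Santos [1], who combine a gradient error bound with the normal equations for the one-step LM method. It also appears in Filippozzi et al. [7, Lemma 7], and the splitting we use to bound the step occurs in [7, Lemma 6]. The final summation of steps is standard, as in [6]. What we add is to keep the Jacobian frozen in the gradient bound and to measure every error against the current residual $F(z)$, so that the estimate can be iterated. We are not aware of an earlier proof of the cubic rate along these lines.

Section 2 proves global convergence by a variant of the classical argument with the last rejected Armijo step. Section 3, which is independent of it, treats the unit step and the cubic rate. Neither section relies on a result from the references.

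## 2 Global convergence

Put $M=e^{\epsilon/2}\|F_0\|$ and $\Omega=\{x:\|F(x)\|\le M\}$. Iteration $k$ multiplies the residual norm by at most $\rho$ if (1.3) holds, and by at most $(1+\epsilon_k)^{1/2}\le e^{\epsilon_k/2}$ otherwise. So if $\nu_k$ counts the iterations before the $k$th at which (1.3) holds, then

$$\|F_k\|\le\rho^{\nu_k}M. \tag{2.1}$$

In particular, all iterates lie in $\Omega$.

**Assumption 2.1.** Both $F$ and $J$ are Lipschitz continuous, with constant $L>0$, on a neighbourhood of $\Omega$.

This gives $\|J\|\le L$ on $\Omega$. Hence $g=J^TF$ is bounded on $\Omega$ by $LM$ and is Lipschitz continuous there with constant $L^2+LM$.

**Theorem 2.1.** *Under Assumption 2.1, either Algorithm 1.1 stops after finitely many iterations or*

$$\liminf_{k\to\infty}\|J_k^TF_k\|=0.$$

*Proof.* Otherwise there is $\tau>0$ with $\|g(x_k)\|\ge\tau$ for all $k$. Then $\|F_k\|\ge\tau/L$, and the eigenvalues of $B_k$ lie in $[\mu\tau/L,\,L^2+\mu M]$. Thus $B_k^{-1}$ and $d_k$ are bounded, and

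$$-g(x_k)^Td_k\ge\gamma:=\tau^2/(L^2+\mu M). \tag{2.2}$$

By (2.1), the test (1.3) holds only finitely often. So for large $k$, (1.4) gives $\alpha_k^2Q_k\le\|F_k\|^2-\|F_{k+1}\|^2+\epsilon_kM^2$. Summing, we get

$$\sum_k\alpha_k^2Q_k<\infty,\qquad\text{whence}\qquad \alpha_k\to0,\quad \alpha_k\hat d_k\to0. \tag{2.3}$$

For large $k$ the step $\alpha_k/r$ was therefore rejected, so $\psi_k(\alpha_k/r)>0$. Also $\psi_k(0)=0$ and $\psi_k'(0)=2g(x_k)^Td_k<0$. The minimum of $\psi_k$ on $[0,\alpha_k/r]$ is thus negative and is attained at an interior point $t_k$.

Let $w_k=x_k+t_kd_k+t_k^2\hat d_k$. Since $\psi_k(t_k)<0$, we have $w_k\in\Omega$. By (2.3), $t_k\hat d_k\to0$ and $w_k-x_k\to0$. As $g$ is bounded and Lipschitz continuous on $\Omega$, the equation $\psi_k'(t_k)=0$ gives

$$t_kQ_k=-g(w_k)^T(d_k+2t_k\hat d_k)=-g(x_k)^Td_k+o(1).$$

With (2.2) and $\alpha_k\ge rt_k$, this yields

$$\alpha_kQ_k\ge r\gamma/2\quad\text{for large }k. \tag{2.4}$$

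Now (2.3) and (2.4) imply $\sum_k\alpha_k<\infty$. Since $x_{k+1}-x_k=\alpha_k(d_k+\alpha_k\hat d_k)=O(\alpha_k)$, the iterates are bounded. So are, in turn, $y_k$, $F(y_k)$ (by continuity), $\hat d_k$ and $Q_k$. Hence $\alpha_kQ_k\to0$, contradicting (2.4). □

**Remark.** The proof in [12] applies the Lipschitz bounds at $y_k$ and at rejected trial points, which are not shown to lie in the neighbourhood of Assumption 2.1. Here they are applied only at points of $\Omega$, so any neighbourhood suffices, even when $\Omega$ is unbounded.

## 3 Cubic convergence

Throughout this section, Algorithm 1.1 generates an infinite sequence $x_k\to x^*\in X$ and the following holds, as in [12].

**Assumption 3.1.** On some ball $N$ centred at $x^*$, the Jacobian $J$ is Lipschitz continuous and, for a constant $c>0$,

$$c\,\mathrm{dist}(x,X)\le\|F(x)\|\qquad(x\in N). \tag{3.1}$$

All estimates below are for large $k$, with constants independent of $k$. Note that $F_k\to0$ and $J_k$ is bounded.

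Call a sequence $\{z_k\}$ *admissible* if $z_k-x_k=O(\|F_k\|)$. If $\{u_k\}$ and $\{v_k\}$ are admissible, the segment joining $u_k$ to $v_k$ eventually lies in $N$, and $J-J_k=O(\|F_k\|)$ uniformly on it. Integration along the segment gives

$$F(u_k)-F(v_k)=J_k(u_k-v_k)+O(\|F_k\|\,\|u_k-v_k\|). \tag{3.2}$$

Let $\{z_k\}$ be admissible. Taking $(u_k,v_k)=(z_k,x_k)$ shows that $F(z_k)=O(\|F_k\|)$. Let $\bar z_k$ be a point of the closed set $X$ nearest to $z_k$, and put $h_k=z_k-\bar z_k$. By (3.1), $\|h_k\|\le\|F(z_k)\|/c$, so $\{\bar z_k\}$ is admissible too. Taking $(u_k,v_k)=(z_k,\bar z_k)$ in (3.2), we obtain

$$F(z_k)=J_kh_k+e_k,\qquad \|h_k\|\le\|F(z_k)\|/c,\qquad e_k=O(\|F_k\|\,\|F(z_k)\|). \tag{3.3}$$

**Lemma 3.1.** *Under Assumption 3.1, every admissible sequence $\{z_k\}$ satisfies, for large $k$,*

$$\|F(z_k)\|\le\frac2c\,\|J_k^TF(z_k)\|.$$

*Proof.* Eventually $\|e_k\|\le\frac12\|F(z_k)\|$. The inner product of (3.3) with $F(z_k)$ then gives

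$$\|F(z_k)\|^2=h_k^TJ_k^TF(z_k)+e_k^TF(z_k)\le\frac1c\|F(z_k)\|\,\|J_k^TF(z_k)\|+\frac12\|F(z_k)\|^2,$$

and the claim follows. □

**Lemma 3.2.** *Under Assumption 3.1, let $\{z_k\}$ be admissible and put $p_k=-B_k^{-1}J_k^TF(z_k)$. Then $\{z_k+p_k\}$ is admissible and*

$$F(z_k+p_k)=O(\|F_k\|\,\|F(z_k)\|).$$

*Proof.* Since $J_k^TJ_k$ is positive semidefinite, $\|B_k^{-1}J_k^TJ_k\|\le1$ and $\|B_k^{-1}\|\le1/\lambda_k$. So by (3.3),

$$\|p_k\|\le\|h_k\|+\frac{\|J_k\|\,\|e_k\|}{\mu\|F_k\|}=O(\|F(z_k)\|).$$

As $F(z_k)=O(\|F_k\|)$, the sequence $\{z_k+p_k\}$ is admissible. By (3.2) and the definition of $p_k$,

$$\begin{aligned}
J_k^TF(z_k+p_k)&=J_k^T\big(F(z_k)+J_kp_k\big)+O(\|F_k\|\,\|p_k\|)\\
&=-\lambda_kp_k+O(\|F_k\|\,\|p_k\|)\\
&=O(\|F_k\|\,\|F(z_k)\|).
\end{aligned}$$

Now apply Lemma 3.1 to $\{z_k+p_k\}$. □

**Theorem 3.1.** *Suppose that the iterates of Algorithm 1.1 converge to a point $x^*\in X$ at which Assumption 3.1 holds. Then $\alpha_k=1$ for all large $k$, and*

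$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3).$$

*Proof.* Lemma 3.2 with $z_k=x_k$ shows that $\{y_k\}$ is admissible and $F(y_k)=O(\|F_k\|^2)$. A second application, with $z_k=y_k$, gives

$$d_k+\hat d_k=O(\|F_k\|),\qquad F(x_k+d_k+\hat d_k)=O(\|F_k\|^3).$$

Since $F_k\to0$, the test (1.3) holds for all large $k$. For these $k$ we have $\alpha_k=1$ and, with a constant $C$,

$$\|x_{k+1}-x_k\|\le C\|F_k\|,\qquad \|F_{k+1}\|\le\rho\|F_k\|,\qquad \|F_{k+1}\|\le C\|F_k\|^3.$$

Consequently,

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|x_{j+1}-x_j\|\le\frac{C}{1-\rho}\|F_{k+1}\|\le\frac{C^2}{1-\rho}\|F_k\|^3.$$

Finally, $\|F_k\|=\|F(x_k)-F(x^*)\|=O(\|x_k-x^*\|)$. □

**Remark.** Applying Lemma 3.2 a fixed number $m$ of times shows that $m$ steps with the same $J_k$ and $B_k$ reduce the residual to $O(\|F_k\|^{m+1})$. The proof above therefore also recovers the order $m+1$ of [2, 4] for the $m$-step iteration with unit steps and $\lambda_k=\mu\|F_k\|$, whenever its iterates converge to a solution satisfying Assumption 3.1.
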